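# Maximum stable sets and cliques of perfect graphs in subquartic expected time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu<2.372$ be the exponent of matrix multiplication. We show that the stability, clique, chromatic and clique cover numbers of a perfect graph with $n$ vertices can be computed deterministically in time $n^{\mu+1+o(1)}$. A maximum stable set and a maximum clique can be found in expected time $n^{\mu+3/2+o(1)}$. For positive integer weights of sum $W$, both bounds are multiplied by $(W/n)(\log W)^{O(1)}$. Interior point methods give the bound $n^{\max\{2\mu,\,9/2\}+o(1)}$ for these tasks. Our algorithms rest on an extragradient method for a game between a positive semidefinite matrix and a transportation plan, and on a scaling of the vertices that balances cliques against stable sets.

## 1. Introduction and notation

Grötschel, Lovász and Schrijver [9] proved that the weighted stable set, clique, coloring and clique cover problems can be solved in polynomial time on perfect graphs. Their method optimizes over positive semidefinite matrices with one constraint for each edge. On a dense graph, the matrix maintained by an ellipsoid or interior point method for this program has about $n^4$ entries. In this paper we go below that barrier. For a perfect graph with positive integer weights of sum $W$ we obtain:

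- the four optimum values, deterministically, in time $\hat O(Wn^{\mu})$;
- these values up to a factor $1\pm\varepsilon$, deterministically, in time $\hat O(n^{\mu+1}/\varepsilon)$;
- a maximum weighted stable set and a maximum weighted clique, by an algorithm that never errs, in expected time $\hat O(Wn^{\mu+1/2})$.

Here $\hat O$ hides factors $n^{o(1)}$ and powers of $\log(2+W+1/\varepsilon)$, and all bounds account for the lengths of the numbers. In the cardinality case, the bound $\mu<2.3714$ of [3] gives $O(n^{3.38})$ for the values and $O(n^{3.88})$ for the sets. With the bound $\mu\le 9/4$ of the recent preprint [18], the exponents become $3.25+o(1)$ and $3.75+o(1)$. The exact algorithms are pseudo-polynomial in the weights, and we do not construct optimum colorings or clique covers.

Section 2 recalls the extragradient method. In Section 3 we define a matrix game and an entropy function adapted to it, and in Section 4 we solve this game. Section 5 uses the game to scale the vertices of an arbitrary graph. The algorithms for perfect graphs are assembled in Section 6.

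Graphs $G=(V,E)$ are finite and simple, and $n=|V|$. Weights $w_v$ are positive integers unless stated otherwise. We write $w(U)=\sum_{v\in U}w_v$ and $W=w(V)$. As in [9], the weighted stability, clique, chromatic and clique cover numbers are $\alpha_w,\omega_w,\chi_w,\rho_w$, and the subscript is dropped for unit weights. The incidence vector of $U$ is $\mathbf 1_U$, and $e_i$ is a unit vector. For matrices, $\langle X,Z\rangle=\sum_{i,j}X_{ij}Z_{ij}$ and $\|X\|^2=\langle X,X\rangle$.

The fractional stability number $\alpha_w^*(G)$ is the maximum of $w^Tx$ over all $x\ge0$ with $x(K)\le1$ for every clique $K$. Subsets of cliques are cliques, so linear programming duality gives, for any $w\ge0$, numbers $y_K\ge0$ on the nonempty cliques with

$$\sum_{K\ni v}y_K=w_v\quad(v\in V),\qquad \sum_Ky_K=\alpha^*_w(G).\tag{1.1}$$

If $G$ is perfect, then so is its complement $\bar G$, and $\alpha_w=\alpha^*_w=\rho_w$ for all nonnegative integer weights [6, 15]. Hence $\omega_w(G)=\chi_w(G)=\alpha_w(\bar G)$, and only stable sets need to be treated.

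We close this section with earlier work. Interior point methods [10, 12] compute $\alpha_w$ for a perfect graph with $\hat O(n^{2\mu}+n^{9/2})$ operations. Alizadeh's random perturbation [2] yields an optimum set within the same bound. Our exact bounds are smaller whenever $W\le n^{9/4-c}$ (values) or $W\le n^{7/4-c}$ (sets) for some fixed $c>0$. For very sparse graphs, interior point methods may remain preferable.

Among first order methods, that of Chan, Chang and Raman [5] uses $O(\alpha^2n^2\log n)$ matrix exponentials to determine $\alpha$. The walk counting algorithm of Ahmadi, Kothari and Tang [1] aims at combinatorial simplicity, and its iteration bound is of order at least $n^6$. We know of no published bound below $n^4$ for all perfect graphs, even for the value $\alpha$.

The closest technique is Sherman's area convexity [19], which Jambulapati and Tian [11] extended to games between a box and the positive semidefinite matrices of trace one. From these papers we take two ideas: one player's regularizer is weighted by the other player's variable, and the subproblems are solved by alternation. With one box variable per edge, the iteration bound of [11] is proportional to $\alpha$ times the maximum degree, which may be of order $n^2$. We reach $\hat O(n)$ iterations by replacing the box with a suitably scaled transportation polytope.

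## 2. The extragradient method

We need a version of Nesterov's dual extrapolation [17] that tolerates inexact steps. It is essentially known (cf. [7, 19]), and we include the short proof.

Let $\mathcal U$ be a compact convex set. Let $\sigma:\mathcal U\times\mathcal U\to\mathbb R$ be affine in each argument, with $\sigma(u,u')=-\sigma(u',u)$. For a continuous function $r$ on $\mathcal U$ put

$$\Delta(u,u')=r(u)+r(u')-2r\big(\tfrac12(u+u')\big).$$

A *$\delta$-maximizer* of a function is a point whose value is within $\delta$ of the maximum. If $g+r$ is affine, then $g(u)+g(u')=2g(\frac12(u+u'))-\Delta(u,u')$. So every $\delta$-maximizer $u$ of $g$ satisfies

$$g(u')\le g(u)-\Delta(u,u')+2\delta\qquad\text{for all }u'\in\mathcal U.\tag{2.1}$$

**(2.2) Algorithm.** Set $g_0=-r$. For $t=1,\dots,T$ do the following.

(2.2.1) Find a $\delta$-maximizer $u$ of $g_{t-1}$.

(2.2.2) Find a $\delta$-maximizer $z_t$ of $g_{t-1}+\sigma(u,\cdot)$.

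(2.2.3) Set $g_t=g_{t-1}+\sigma(z_t,\cdot)$.

Return $\bar z=(z_1+\dots+z_T)/T$.

**(2.3) Proposition.** *Suppose that for all $u,u',u''\in\mathcal U$,*

$$\sigma(u,u')+\sigma(u',u'')+\sigma(u'',u)\le\Delta(u,u')+\Delta(u',u'').\tag{2.4}$$

*Then $\sigma(\bar z,u)\le(\max r-\min r)/T+4\delta$ for every $u\in\mathcal U$.*

**Proof.** Consider step $t$, and write $g=g_{t-1}$ and $u'=z_t$. Besides (2.1) we have, for every $u''$,

$$g(u'')+\sigma(u,u'')\le g(u')+\sigma(u,u')-\Delta(u',u'')+2\delta .$$

Adding the two inequalities and using (2.4) gives $g(u'')+\sigma(u',u'')\le g(u)+4\delta$. Thus $\max g_t\le\max g_{t-1}+4\delta$. The assertion follows, since $g_T=T\sigma(\bar z,\cdot)-r$. □

## 3. A matrix game and its entropy function

The data of the game are:

- an index set of size $N$ and a symmetric set $F$ of ordered pairs of indices, where pairs $(i,i)$ are allowed;
- positive numbers $a_i$ and $R$, and positive integers $b_i$;
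- symmetric matrices $B$ and $C$.

Put $d_i=a_ib_i$ and

$$\begin{aligned}
\mathcal X&=\Big\{X\succeq0\ \Big|\ \sum_i d_iX_{ii}\le R\Big\},\\
\mathcal Z&=\Big\{Z=Z^T\ \Big|\ Z_{ij}\ge0,\ \ Z_{ij}=0\text{ outside }F,\ \ \sum_jZ_{ij}/b_j\le a_i\text{ for all }i\Big\},\\
L(X,Z)&=\langle C,X\rangle+\langle Z,X-B\rangle .
\end{aligned}\tag{3.1}$$

A pair $(\bar X,\bar Z)\in\mathcal X\times\mathcal Z$ is an *$\varepsilon$-solution* if

$$L(\bar X,Z)\le L(X,\bar Z)+\varepsilon\qquad\text{for all }X\in\mathcal X,\ Z\in\mathcal Z.\tag{3.2}$$

In this section and the next we require $\sum_id_iX_{ii}=R$. This is no restriction: add a slack index with $a_i=b_i=1$ that does not occur in $F$, $B$ or $C$.

Let $\mathcal U=\mathcal X\times\mathcal Z$. With a point $u=(X,Z)$ we associate three matrices,

$$Y_{ij}=\frac{\sqrt{d_id_j}}R\,X_{ij},\qquad P_{ij}=\frac{Z_{ij}}{a_ib_j},\qquad Q_{ij}=\frac{Z_{ij}}{\sqrt{d_id_j}}=\sqrt{P_{ij}P_{ji}} .$$

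Primes on these letters refer to the points $u',u''$. The matrix $Y$ is positive semidefinite with trace one, every row $P_i$ of $P$ has sum at most one, and $\langle Z,X\rangle=R\langle Q,Y\rangle$. Moreover,

$$|x^TQx|\le\tfrac12\sum_{i,j}(P_{ij}x_i^2+P_{ji}x_j^2)\le x^Tx,$$

so the eigenvalues of $Q$ lie in $[-1,1]$.

Let $\varphi(x)=x\ln x-x$, $H(p)=\sum_i\varphi(p_i)$ and $\ell=\ln N+2$. If $p\ge0$ has $N$ entries of sum at most one, then $-\ell\le H(p)\le0$. We shall apply Section 2 with

$$\sigma(u,u')=\frac{L(X,Z')-L(X',Z)}R,\qquad r(u)=80\ell^2\operatorname{tr}\varphi(Y)+\sum_jY_{jj}H(P_j).\tag{3.3}$$

The weights $Y_{jj}$ sum to one, so although $r$ involves $N$ row entropies, we have

$$\max r-\min r\le81\ell^3.\tag{3.4}$$

It remains to verify (2.4). We measure distances by

$$e(u,u')=\big\|\sqrt Y-\sqrt{Y'}\big\|,\qquad h_j(u,u')^2=\sum_i\Big(\sqrt{P_{ji}}-\sqrt{P'_{ji}}\Big)^2,$$

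where $\sqrt Y$ is the positive semidefinite square root. Row $j$ of $\sqrt Y$ has length $\sqrt{Y_{jj}}$, and hence

$$\sum_j\Big(\sqrt{Y_{jj}}-\sqrt{Y'_{jj}}\Big)^2\le e(u,u')^2.\tag{3.5}$$

We recall some standard estimates. From $\ln t\le t-1$ one gets

$$x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2 .$$

For positive definite $Y'$ let $D(Y,Y')=\operatorname{tr}Y(\ln Y-\ln Y')$. Apply the last inequality to each eigenvalue $x$ of $Y$ and each eigenvalue $y$ of $Y'$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum. This gives

$$D(Y,Y')\ge\big\|\sqrt Y-\sqrt{Y'}\big\|^2.\tag{3.6}$$

With $M=\frac12(Y+Y')$ we have $\operatorname{tr}\big(\varphi(Y)+\varphi(Y')-2\varphi(M)\big)=D(Y,M)+D(Y',M)$. By (3.6) and the triangle inequality, and by continuity in the singular case,

$$\operatorname{tr}\big(\varphi(Y)+\varphi(Y')-2\varphi(M)\big)\ge\tfrac12e(u,u')^2.\tag{3.7}$$

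The same argument for scalars gives

$$H(P_j)+H(P'_j)-2H\big(\tfrac12(P_j+P'_j)\big)\ge\tfrac12h_j(u,u')^2.\tag{3.8}$$

The next lemma controls the interaction of the two factors in $Y_{jj}H(P_j)$.

**(3.9) Lemma.** *For all $u,u'\in\mathcal U$,*

$$\sum_j|Y_{jj}-Y'_{jj}|\,|H(P_j)-H(P'_j)|\le\tfrac14\sum_jY_{jj}\,h_j(u,u')^2+37\ell^2e(u,u')^2 .$$

**Proof.** Consider $\sum_i\varphi(s_i^2)$ as a function of $s$ on the nonnegative part of the unit ball. With $p_i=s_i^2$, its gradient has squared length $4\sum_ip_i\ln^2p_i$. In the sum $\sum_ip_i\ln^2p_i$, the terms with $p_i\ge\exp(-\ell)$ contribute at most $\ell^2$. Each other term is at most $\exp(-\ell)\ell^2\le\ell^2/N$, because $x\ln^2x$ increases on $[0,\exp(-2)]$. So the gradient has length at most $3\ell$, and

$$|H(P_j)-H(P'_j)|\le\min\{3\ell h_j,\ \ell\}.$$

Put $\xi_j=\big|\sqrt{Y_{jj}}-\sqrt{Y'_{jj}}\big|$. Then $|Y_{jj}-Y'_{jj}|\le2\sqrt{Y_{jj}}\,\xi_j+\xi_j^2$. The $j$-th term on the left of the lemma is therefore at most

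$$6\ell\sqrt{Y_{jj}}\,h_j\xi_j+\ell\xi_j^2\le\tfrac14Y_{jj}h_j^2+37\ell^2\xi_j^2 .$$

Now use (3.5). □

**(3.10) Lemma.** *For all $u,u'\in\mathcal U$,*

$$\Delta(u,u')\ge34\,e(u,u')^2+\tfrac18\sum_j(Y_{jj}+Y'_{jj})\,h_j(u,u')^2 .$$

**Proof.** Let $M=\frac12(Y+Y')$. The term $Y_{jj}H(P_j)$ of $r$ contributes to $\Delta$ the amount

$$M_{jj}\Big[H(P_j)+H(P'_j)-2H\big(\tfrac12(P_j+P'_j)\big)\Big]+\tfrac12(Y_{jj}-Y'_{jj})\big(H(P_j)-H(P'_j)\big).$$

By symmetry, Lemma (3.9) also holds with $M_{jj}$ in place of $Y_{jj}$ on its right side. Together with (3.7) and (3.8) this yields

$$\Delta\ge\big(40-\tfrac{37}2\big)\ell^2e^2+\big(\tfrac12-\tfrac18\big)\sum_jM_{jj}h_j^2 .$$

Since $\ell\ge2$, the lemma follows. □

The following estimate is the reason for our choice of $\mathcal Z$. It uses the constraints at both ends of each pair in $F$.

**(3.11) Lemma.** *For all $u,u',u''\in\mathcal U$,*

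$$|\langle Q-Q',\,Y''-Y'\rangle|\le\tfrac18\sum_jY'_{jj}\,h_j(u,u')^2+34\,e(u',u'')^2 .$$

**Proof.** The definitions give the factorization

$$Q_{ij}-Q'_{ij}=\Big(\sqrt{P_{ij}}+\sqrt{P'_{ij}}\Big)\Big(\sqrt{P_{ji}}-\sqrt{P'_{ji}}\Big).$$

For fixed $i$, the squares of the first factors sum to at most $4$. By the Cauchy–Schwarz inequality, row $i$ of $(Q-Q')\sqrt{Y'}$ thus has squared length at most $4\sum_j\big(\sqrt{P_{ji}}-\sqrt{P'_{ji}}\big)^2Y'_{jj}$. Summing over $i$, we obtain

$$\big\|(Q-Q')\sqrt{Y'}\big\|\le2h,\qquad\text{where }h^2=\sum_jY'_{jj}\,h_j(u,u')^2 .$$

Let $\Theta=\sqrt{Y''}-\sqrt{Y'}$, so that $Y''-Y'=\sqrt{Y'}\,\Theta+\Theta\sqrt{Y'}+\Theta^2$. The eigenvalues of $Q-Q'$ lie in $[-2,2]$. Hence

$$|\langle Q-Q',Y''-Y'\rangle|\le4h\|\Theta\|+2\|\Theta\|^2\le\tfrac18h^2+34\|\Theta\|^2 .\qquad\square$$

On the left side of (2.4) the terms containing $B$ and $C$ cancel, and what remains is

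$$\langle Q-Q',\,Y''-Y'\rangle-\langle Q''-Q',\,Y-Y'\rangle .$$

We bound both products by Lemma (3.11) and compare with Lemma (3.10). This proves:

**(3.12) Proposition.** *The functions (3.3) satisfy (2.4).* □

## 4. An algorithm for the matrix game

Let $\Lambda\ge N$ be a power of two. We assume that all data of the game are multiples of $1/\Lambda$ with absolute value at most $\Lambda$, and that $1/\Lambda\le\varepsilon\le\Lambda$. In this section $\hat O$ hides $N^{o(1)}(\log\Lambda)^{O(1)}$. We call an error *negligible* if it can be made smaller than $\Lambda^{-c}$, for any prescribed constant $c$, within the stated time.

By (2.3), (3.4) and (3.12), Algorithm (2.2) returns an $\varepsilon$-solution if

$$T=\lceil162\,\ell^3R/\varepsilon\rceil,\qquad\delta=\varepsilon/(8R).\tag{4.1}$$

We store points as pairs $(Y,Z)$. Every function to be maximized has, up to a constant, the form

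$$g(Y,Z)=\langle M,Y\rangle+\langle M',Z\rangle-80\ell^2\operatorname{tr}\varphi(Y)-\sum_jY_{jj}H(P_j).$$

The symmetric matrices $M$ and $M'$ have entries of size $\Lambda^{O(1)}$. They can be evaluated to $(\log\Lambda)^{O(1)}$ binary places in time $\hat O(N^2)$ from the running sum of the iterates. We first maximize $g$ over each variable separately.

**(4.2) Lemma.** *For fixed $Z$, the maximizer $Y^+$ of $g(\cdot,Z)$ is positive definite and satisfies*

$$g(Y,Z)=g(Y^+,Z)-80\ell^2D(Y,Y^+)\quad\text{for all }Y.$$

*It can be computed with negligible error in time $\hat O(N^\mu)$.*

**Proof.** Put $A=\big(M-\operatorname{diag}(H(P_j))\big)/(80\ell^2)$ and $Y^+=\exp(A)/\operatorname{tr}\exp(A)$. Substitution gives the identity, and then (3.6) shows that $Y^+$ is the maximizer.

Choose $k=O(\log\Lambda)$ with $\|A\|\le2^k$. Evaluate $\exp(2^{-k}A)$ by its Taylor series and normalize the trace. Then square and normalize $k$ times. The square of a positive semidefinite matrix of trace one has trace at least $1/N$, so each step magnifies small errors by at most $N^{O(1)}$. Hence $O(\log^2\Lambda)$ binary places and $O(\log^2\Lambda)$ matrix products suffice. □

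For the other variable we use the theorem of van den Brand et al. [4]: *a minimum cost flow in a network with $m$ arcs, whose capacities, demands and costs are integers bounded by $U$ in absolute value, can be found deterministically in time $m^{1+o(1)}\log^2U$.* The passage from linear to convex costs is in the spirit of the classical scaling methods, cf. [16].

**(4.3) Lemma.** *For fixed $Y$, a matrix $Z\in\mathcal Z$ that maximizes $g(Y,\cdot)$ up to a negligible error can be found in time $\hat O(N^2)$.*

**Proof.** In the variables $f_{ij}=Z_{ij}/(b_ib_j)$, $(i,j)\in F$, the constraints read $\sum_jf_{ij}\le a_i/b_i$. The objective is a sum $\sum\psi_{ij}(f_{ij})$ of concave functions. After averaging we may assume $\psi_{ij}=\psi_{ji}$. We replace the condition $f=f^T$ by the column constraints $\sum_if_{ij}\le a_j/b_j$. This is harmless, since $\frac12(f+f^T)$ is then feasible and at least as good as $f$. We now have a transportation problem.

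On the feasible range, $|\psi_{ij}(x)-\psi_{ij}(y)|\le\Lambda^{O(1)}|x-y|^{1/2}$. So the loss is negligible if we round capacities and flows down to multiples of $\theta=\Lambda^{-c}$, with $c$ large. Let $f^*$ be an optimum flow on this grid, and let $f$ be the current grid flow, initially zero.

Interpolate each $\psi=\psi_{ij}$ linearly between those of the points $0$, $f_{ij}$ and $f_{ij}\pm2^k\theta$ ($k\ge0$) that lie in its range. The interpolant $\tilde\psi$ is concave, has $O(\log\Lambda)$ pieces, and satisfies $\tilde\psi\le\psi$. If $x=f^*_{ij}-f_{ij}\ne0$, there is a breakpoint $f_{ij}+\beta$ with $\frac12\le\beta/x\le1$. By concavity,

$$\tilde\psi\big(f_{ij}+\tfrac x2\big)-\psi(f_{ij})\ge\frac x{2\beta}\big(\psi(f_{ij}+\beta)-\psi(f_{ij})\big)\ge\tfrac12\big(\psi(f^*_{ij})-\psi(f_{ij})\big).$$

As $\frac12(f+f^*)$ is feasible, a maximizer of $\sum\tilde\psi_{ij}$ closes at least half of the gap between the values of $f$ and $f^*$.

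Finding such a maximizer is a linear flow problem with one arc for each piece, and it has an optimum on the grid. We round the slopes, with negligible error, and apply [4]. The initial gap is $\Lambda^{O(1)}$, so $O(\log\Lambda)$ repetitions suffice. □

**(4.4) Lemma.** *A $\delta$-maximizer of $g$ can be found in time $\hat O(N^\mu)$.*

**Proof.** Start with $Y^0=I/N$. Let $Z^t$ be an $\eta$-maximizer of $g(Y^t,\cdot)$, where $\eta$ is negligible, and let $Y^{t+1}$ be the exact maximizer of $g(\cdot,Z^t)$. To compute $Z^t$ we need $Y^t$ only up to a negligible error, so Lemmas (4.2) and (4.3) apply.

Let $(Y^*,Z^*)$ maximize $g$, and let $e$ and $h_j$ be the distances between $(Y^t,Z^t)$ and $(Y^*,Z^*)$. The argument for (2.1), together with (3.8), gives

$$g(Y^t,Z^*)-g(Y^t,Z^t)\le2\eta-\tfrac12\sum_jY^t_{jj}h_j^2 .$$

Replacing $Y^t$ by $Y^*$ on the left changes that side by $\sum_j(Y^t_{jj}-Y^*_{jj})\big(H(P^*_j)-H(P^t_j)\big)$. By Lemma (3.9) and (3.6),

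$$g(Y^*,Z^*)-g(Y^*,Z^t)\le2\eta+37\ell^2e^2\le2\eta+37\ell^2D(Y^*,Y^t).$$

Put $D_t=80\ell^2D(Y^*,Y^t)$. The identity of Lemma (4.2) turns this into

$$\big[g(Y^*,Z^*)-g(Y^{t+1},Z^t)\big]+D_{t+1}\le2\eta+\tfrac12D_t .$$

Both terms on the left are nonnegative, and $D_0\le80\ell^3$. So the bracket is at most $4\eta+80\ell^32^{-t}$, which is negligible after $O(\log\Lambda)$ steps.

Finally, mix $Y^{t+1}$ with a negligible amount of $I/N$ and round to $O(\log\Lambda)$ binary places, keeping the trace equal to one. The result is positive semidefinite. The change in $g$ is negligible, because $|\varphi(x)-\varphi(y)|=O(|x-y|^{1/2})$ on $[0,1]$. □

At the end of Algorithm (2.2) we pass from $\bar Y$ to $\bar X$ and drop the slack index. To make $\bar X$ rational, we shrink it slightly, add a still smaller multiple of the identity, and round. This keeps it in $\mathcal X$, and the error is absorbed by using $\varepsilon/2$ in (4.1). We have proved:

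**(4.5) Theorem.** *A rational $\varepsilon$-solution of the game (3.1) can be found deterministically in time $\hat O\big((1+R/\varepsilon)N^\mu\big)$.* □

## 5. Balancing cliques against stable sets

In the game for the stable set problem, $\mathcal Z$ must contain the clique covers and $\mathcal X$ the stable sets. The first requirement asks for large numbers $b_v$, and the second for small ones. We want

$$\sum_{v\in K}\frac1{b_v}\le1\ \text{ for all cliques }K,\qquad\sum_{v\in S}w_vb_v\le\Gamma W\ \text{ for all stable sets }S,\tag{5.1}$$

with $\Gamma$ small. Real numbers $b_v$ with $\Gamma=1$ exist in every graph, by the entropy splitting theorem of Csiszár, Körner, Lovász, Marton and Simonyi [8]. We need a fast construction, and can afford logarithmic losses. Its basic step is an attempt to find a vector $s$-coloring in the sense of [13].

**(5.2) Lemma.** *Let $G$ be any graph, let $\emptyset\ne U\subseteq V$ and $m=w(U)$, and let $s\le n$ be a power of two. In time $\hat O(sn^\mu)$ one can find a set $U'\subseteq U$ with $w(U')\ge m/256$, and name one of the following inequalities that it satisfies:*

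$$\text{(i)}\ \ \omega(G[U'])\le18s,\qquad\qquad\text{(ii)}\ \ \alpha_w(G[U'])\le256\,m/s .$$

**Proof.** Take the index set $\{0\}\cup U$. Let $F$ consist of the diagonal pairs, the pairs containing $0$, and the edges of $G[U]$. Set

$$a_0=m/s,\quad b_0=1,\qquad a_v=w_v,\quad b_v=s\quad(v\in U),\qquad R=257m .$$

Let $C=0$, and choose $B$ so that

$$L(X,Z)=Z_{00}(X_{00}-1)+2\sum_vZ_{0v}\Big(X_{0v}+\frac1s\Big)+\sum_vZ_{vv}\Big(X_{vv}-\frac1s\Big)+2\sum_{uv\in E(G[U])}Z_{uv}X_{uv}.$$

The constraints on $Z$ are

$$Z_{00}+\frac1s\sum_{v\in U}Z_{0v}\le\frac ms,\qquad Z_{v0}+\frac1s\sum_{u\in U}Z_{vu}\le w_v\quad(v\in U).$$

Compute an $\varepsilon$-solution $(\bar X,\bar Z)$ for $\varepsilon=m/(64s)$. Since $R/\varepsilon=O(s)$, this takes the stated time.

*Case 1: $L(\bar X,\bar Z)\le2\varepsilon$.* With $\kappa=3/64$, (3.2) gives $L(\bar X,Z)\le\kappa m/s$ for all $Z\in\mathcal Z$. We insert four symmetric matrices $Z$, whose unspecified entries are zero.

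- Taking $Z_{00}=m/s$ gives $\bar X_{00}\le1+\kappa$.
- Let $U_1=\{v\mid\bar X_{0v}>-1/(2s)\}$. Taking $Z_{0v}=w_v$ on $U_1$ gives $w(U_1)\le\kappa m$.
- Let $U_2=\{v\mid\bar X_{vv}>2/s\}$. Taking $Z_{vv}=w_v$ on $U_2$ gives $w(U_2)\le\kappa m$.
- Call an edge $uv$ *bad* if $\bar X_{uv}>1/(8s^2)$. Greedily choose maximal numbers $y_{uv}\ge0$ on the bad edges subject to $\sum_uy_{uv}\le w_v$. The set $U_3$ of vertices where equality holds meets every bad edge, and $w(U_3)\le2\sum_{uv}y_{uv}$. Taking $Z_{uv}=sy_{uv}$ gives $w(U_3)\le8\kappa m$.

The set $U'=U\setminus(U_1\cup U_2\cup U_3)$ has weight at least $(1-10\kappa)m>m/2$. Let $K\subseteq U'$ be a clique of size $k$. Since $\bar X\succeq0$,

$$\frac{k^2}{4s^2}\le\Big(\sum_{v\in K}\bar X_{0v}\Big)^2\le\bar X_{00}\cdot\mathbf 1_K^T\bar X\mathbf 1_K\le(1+\kappa)\Big(\frac{2k}s+\frac{k^2}{8s^2}\Big).$$

Hence $k\le\frac{1072}{61}s<18s$, and (i) holds.

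*Case 2: $L(\bar X,\bar Z)>2\varepsilon$.* Now $L(X,\bar Z)>\varepsilon$ for all $X\in\mathcal X$. Put $c_v=2\bar Z_{0v}-\bar Z_{vv}$, so that $c_v\le2w_v$. The choice $X=0$ shows that $c(U)\ge m/64$. Let $U'=\{v\mid c_v\ge w_v/128\}$. Then $m/64\le2w(U')+m/128$, and so $w(U')\ge m/256$.

Suppose that $S\subseteq U'$ is stable and $w(S)>256m/s$. Define $\theta<1$ by $\theta w(S)=256m/s$, and let $X=\theta(e_0-\mathbf 1_S)(e_0-\mathbf 1_S)^T$. Then $\sum_id_iX_{ii}=\theta m/s+256m\le R$, while

$$L(X,\bar Z)=(\theta-1)\bar Z_{00}-\theta c(S)+\frac{c(U)}s\le-\frac{2m}s+\frac{2m}s=0 .$$

This contradiction proves (ii). □

Put $q=\lfloor256\ln W\rfloor+1$ and $J=\lceil\log_2n\rceil$.

**(5.3) Algorithm.** BALANCE$(G,w)$.

(5.3.1) For each $s=2^j$ with $0\le j<J$, start with $U=V$. Repeatedly apply Lemma (5.2) and delete $U'$ from $U$, until $U$ is empty. Let $V_s$ be the union of the deleted sets of type (i).

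(5.3.2) For $s=2^J$ set $V_s=V$.

(5.3.3) Let $s(v)$ be the least $s$ with $v\in V_s$, and return $b_v=18q(J+1)\,s(v)$.

For each $s$ at most $q$ sets are deleted, since $(1-\frac1{256})^qW<1$. Therefore

$$\omega(G[V_s])\le18qs,\qquad\alpha_w(G-V_s)\le256\,qW/s .$$

In a clique $K$, the vertices with $s(v)=s$ thus contribute at most $1/(J+1)$ to $\sum_{v\in K}1/b_v$. In a stable set, the vertices with $s(v)=s$ have weight at most $512qW/s$. For $s>1$ this is because they avoid $V_{s/2}$, and for $s=1$ it is trivial. Summing over the $J+1$ values of $s$, we obtain:

**(5.4) Theorem.** *For every weighted graph, BALANCE finds positive integers $b_v$ satisfying (5.1) with $\Gamma=9216\,q^2(J+1)^2$. It runs in time $\hat O(n^{\mu+1})$.* □

## 6. Fast algorithms for the weighted stable set and clique problem

Let $G$ be any graph, and let $b_v$ be as in Theorem (5.4). We play the game (3.1) on the index set $\{0\}\cup V$, where $F$ consists of $(0,0)$ and the edges of $G$, and

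$$a_0=W+1,\quad b_0=1,\qquad a_v=2w_v,\qquad R=W+1+2\Gamma W .$$

Write $\pi_v(X)=2X_{0v}-X_{vv}$, and choose $B$ and $C$ so that

$$L(X,Z)=-\sum_vw_v\pi_v(X)+Z_{00}(X_{00}-1)+2\sum_{uv\in E}Z_{uv}X_{uv}.\tag{6.1}$$

This is a Lagrangian for the variant of the theta function with inequalities on the edges [20], restricted to bounded domains.

**(6.2) Lemma.** *Let $(\bar X,\bar Z)$ be an $\varepsilon$-solution of this game, and put $\tau=-L(\bar X,\bar Z)$. Then*

$$\alpha_w(G)-\varepsilon\le\tau\le\alpha_w^*(G)+\varepsilon .$$

*Moreover, for every vertex $v$ and either choice of sign,*

$$\pm\pi_v(\bar X)\le\alpha^*_{w\pm e_v}(G)-\alpha_w(G)+\varepsilon .$$

**Proof.** Let $S$ be a stable set of maximum weight, and let $X=(e_0+\mathbf 1_S)(e_0+\mathbf 1_S)^T$. By (5.1) we have $X\in\mathcal X$, and $L(X,\bar Z)=-\alpha_w(G)$. Hence

$$L(\bar X,Z)\le-\alpha_w(G)+\varepsilon\qquad\text{for all }Z\in\mathcal Z.\tag{6.3}$$

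Taking $Z=\bar Z$ gives the lower bound on $\tau$.

Now let $w'$ be $w$ or $w\pm e_v$, and let $y$ satisfy (1.1) for $w'$. Define $Z_{00}=\sum_Ky_K$, and $Z_{ij}=\sum_{K\ni i,j}y_K$ for $ij\in E$. Then $Z_{00}\le w'(V)\le a_0$. For $i\in V$, (5.1) gives

$$\sum_j\frac{Z_{ij}}{b_j}\le\sum_{K\ni i}y_K\sum_{j\in K}\frac1{b_j}\le w'_i\le a_i .$$

So $Z\in\mathcal Z$. Expanding the quadratic forms, one checks that

$$L(\bar X,Z)=\sum_Ky_K(e_0-\mathbf 1_K)^T\bar X(e_0-\mathbf 1_K)-\alpha^*_{w'}(G)+\sum_{i\in V}(w'_i-w_i)\pi_i(\bar X).$$

The first sum is nonnegative. For $w'=w$ we get $-\alpha^*_w(G)\le L(\bar X,Z)\le-\tau+\varepsilon$, which is the upper bound on $\tau$. For $w'=w\pm e_v$, comparison with (6.3) gives the last assertion. □

From now on let $G$ be perfect and $\varepsilon=\frac14$. We call a stable set *optimal* if it has maximum weight. Rounding $\tau$ gives $\alpha_w(G)$. Yıldırım and Fan-Orzechowski [21] showed that a rough solution of the theta program reveals one vertex of an optimal set. We need such information about all vertices at once.

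**(6.4) Corollary.** *For a perfect graph one can compute, in time $\hat O(Wn^\mu)$, the number $\alpha_w(G)$ and a set $A\subseteq V$ with the following property. Each vertex of $A$ belongs to some optimal set, and each vertex outside $A$ is missed by some optimal set.*

**Proof.** Let $A=\{v\mid\pi_v(\bar X)\ge\frac12\}$, and recall that the weights are integers. If $v$ lies in no optimal set, then $\alpha^*_{w+e_v}=\alpha_{w+e_v}=\alpha_w$, and so $\pi_v(\bar X)\le\frac14$. If $v$ lies in all optimal sets, then $\alpha^*_{w-e_v}=\alpha_w-1$, and so $\pi_v(\bar X)\ge\frac34$. The time bound follows from Theorems (4.5) and (5.4), since $W\ge n$. □

The set $A$ need not be stable. We follow its advice along a random order for as long as this is possible. This is the random prefix technique of Karp, Upfal and Wigderson [14]. Here a single use of Corollary (6.4) takes the place of their $n$ parallel queries.

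**(6.5) Algorithm.** EXTRACT$(G,w)$. Start with $S=\emptyset$ and $U=V$. While $U\neq\emptyset$, perform the following round.

(6.5.1) Apply Corollary (6.4) to $G[U]$, obtaining $t=\alpha_w(G[U])$ and $A\subseteq U$.

(6.5.2) Choose a uniformly random order $v_1,\dots,v_k$ of $U$. Let $A_j=A\cap\{v_1,\dots,v_j\}$, and let $U_j$ consist of those of $v_{j+1},\dots,v_k$ that have no neighbor in $A_j$. Call $j$ *good* if $A_j$ is stable and $w(A_j)+\alpha_w(G[U_j])=t$.

(6.5.3) Find the largest good $j$ by binary search. Set $S:=S\cup A_j$ and $U:=U_j$.

When $U$ is empty, return $S$.

An index $j$ is good exactly if some optimal set of $G[U]$ agrees with $A$ on $v_1,\dots,v_j$. So the good indices form an initial segment, and by Corollary (6.4) this segment contains $1$. Throughout, $S$ is stable, no edge joins $S$ to $U$, and $w(S)+\alpha_w(G[U])=\alpha_w(G)$. Hence the algorithm always returns an optimal set. Each round uses Corollary (6.4) $O(\log n)$ times.

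**(6.6) Lemma.** *The expected number of rounds is at most $8\sqrt n+1$.*

**Proof.** Call a vertex of $U$ *free* if it lies in some but not all optimal sets of $G[U]$, and let $f$ be the number of free vertices. At every other vertex, all optimal sets agree with $A$. In particular, a round with $f=0$ is the last one.

Suppose $f\ge1$, and let $u_1,\dots,u_f$ be the free vertices in the order chosen. Let $\mathcal S_i$ be the family of optimal sets that agree with $A$ on $u_1,\dots,u_i$. Let $i^*\ge1$ be the largest $i$ with $\mathcal S_i\ne\emptyset$. For $i\le i^*$, let $D_i$ be the set of free vertices at which every member of $\mathcal S_i$ disagrees with $A$.

The optimal sets of the next round are the restrictions of the members of $\mathcal S_{i^*}$ to the new set $U$. So at most $f-i^*-|D_{i^*}|$ vertices are free in that round.

Given $u_1,\dots,u_i$ with $\mathcal S_i\neq\emptyset$ and $i<f$, we have $i^*=i$ exactly if $u_{i+1}\in D_i$. This has probability $|D_i|/(f-i)$. Put $x=\frac12\sqrt f$. Summing over $1\le i<x$ gives

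$$\Pr\big[\,i^*<x\text{ and }|D_{i^*}|<x\,\big]\le x\cdot\frac x{f/2}=\frac12 .$$

Thus, whatever happened before, $f$ drops by at least $\frac12\sqrt f$ with probability at least $\frac12$. In that event $\sqrt f$ drops by at least $\frac14$. Since $f$ never increases, this can happen at most $4\sqrt n$ times. □

The results of this section can be summarized as follows.

**(6.7) Theorem.** *Let $G$ be a graph with $n$ vertices and positive integer weights of sum $W$.*

(a) *For $0<\varepsilon\le W$, a number $\tau$ with $\alpha_w(G)-\varepsilon\le\tau\le\alpha^*_w(G)+\varepsilon$ can be found deterministically in time $\hat O\big((n+W/\varepsilon)\,n^\mu\big)$.*

(b) *If $G$ is perfect, then $\alpha_w(G)$, $\omega_w(G)$, $\chi_w(G)$ and $\rho_w(G)$ can be computed deterministically in time $\hat O(Wn^\mu)$. For $0<\varepsilon\le1$, they can be approximated within a factor $1\pm\varepsilon$ in time $\hat O(n^{\mu+1}/\varepsilon)$.*

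(c) *If $G$ is perfect, then a maximum weighted stable set and a maximum weighted clique can be found in expected time $\hat O(Wn^{\mu+1/2})$ by a randomized algorithm whose answer is always correct.*

**Proof.** Part (a) combines (4.5), (5.4) and (6.2). For (b), apply (a) to $G$ and to $\bar G$. Use the additive error $\frac14$ for the exact values. For the approximation use the additive error $\varepsilon\max_vw_v$, noting that $W/n\le\max_vw_v\le\alpha_w$. Part (c) follows from (6.4) and (6.6), applied to $G$ and to $\bar G$. □

## 7. Conclusions

In the cardinality case, $n(\log n)^{O(1)}$ matrix products and flow computations determine the four classical parameters of a perfect graph. A further factor of about $\sqrt n$ yields a maximum stable set or clique. Perfection enters only through the equation $\alpha_w=\alpha^*_w$ for induced subgraphs. The logarithmic factors are large and both subroutines are of a theoretical nature, so we make no claim about practical performance.

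Three questions remain open. The first is whether the factor $\sqrt n$ in Theorem (6.7)(c) can be removed, or the same bound reached without randomness. The second is whether the exact algorithms can be made polynomial in $\log W$ with the same power of $n$. The third is whether an optimum coloring, and not only its size, can be found in subquartic time. The known reductions from coloring to stable sets introduce large weights, so progress on the second question would bear on the third.

## References

[1] A. A. Ahmadi, P. K. Kothari and Y. Tang, A polynomial-time algorithm for coloring perfect graphs based on walk counting, arXiv:2607.09309 (2026).

[2] F. Alizadeh, Interior point methods in semidefinite programming with applications to combinatorial optimization, SIAM J. Optim. 5 (1995) 13–51.

[3] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, Proc. SODA (2025).

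[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, Proc. FOCS (2023).

[5] T.-H. H. Chan, K. L. Chang and R. Raman, An SDP primal-dual algorithm for approximating the Lovász-theta function, Proc. ISIT (2009).

[6] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory Ser. B 18 (1975) 138–154.

[7] M. B. Cohen, A. Sidford and K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, Proc. ITCS (2021).

[8] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi, Entropy splitting for antiblocking corners and perfect graphs, Combinatorica 10 (1990) 27–40.

[9] M. Grötschel, L. Lovász and A. Schrijver, Polynomial algorithms for perfect graphs, Ann. Discrete Math. 21 (1984) 325–356.

[10] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, Solving SDP faster: a robust IPM framework and efficient implementation, Proc. FOCS (2022).

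[11] A. Jambulapati and K. Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627 (2023).

[12] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, Proc. FOCS (2020).

[13] D. Karger, R. Motwani and M. Sudan, Approximate graph coloring by semidefinite programming, J. ACM 45 (1998) 246–265.

[14] R. M. Karp, E. Upfal and A. Wigderson, The complexity of parallel search, J. Comput. System Sci. 36 (1988) 225–253.

[15] L. Lovász, Normal hypergraphs and the perfect graph conjecture, Discrete Math. 2 (1972) 253–267.

[16] M. Minoux, Solving integer minimum cost flows with separable convex cost objective polynomially, Math. Programming Study 26 (1986) 237–239.

[17] Yu. Nesterov, Dual extrapolation and its applications to solving variational inequalities and related problems, Math. Program. 109 (2007) 319–344.

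[18] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math (2026).

[19] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, Proc. STOC (2017).

[20] M. Szegedy, A note on the $\vartheta$ number of Lovász and the generalized Delsarte bound, Proc. FOCS (1994).

[21] E. A. Yıldırım and X. Fan-Orzechowski, On extracting maximum stable sets in perfect graphs using Lovász's theta function, Comput. Optim. Appl. 33 (2006) 229–247.
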